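# Parity Carriers: Tight Precision and Scale-Bank Bounds for Magnitude Residual Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

MagResPE assigns to each node a function of a metric scale $q$, but a model receives only finitely many digits of this function at finitely many scales. We determine, up to constant factors, the worst-case cost of retaining its full distinguishing power on graphs with at most $n$ vertices. First, for every fixed ridge, the small-$q$ expansion of the residual must be read to order $\Theta(n^2)$. The same holds for the ordinary magnitude series, whereas the known girth-based separations occur by order $\lceil n/2\rceil$. Second, at every fixed rational scale and positive rational ridge, $\Theta(n^2)$ bits of precision are necessary and sufficient to separate unequal channel values. Both lower bounds hold on connected graphs of maximum degree nine. Third, for a fixed positive rational ridge, a bank of rational scales determines the all-scale encoding whenever its denominators have total bit length at least $Cn\log n$, and never does so when that length is at most $cn\log n$. This holds regardless of the number and placement of the scales, with counterexamples of diameter at most four and unbounded degree. All three lower bounds use graphs whose shortest-path kernel transmits a parity signal only between prescribed groups of vertices.

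## 1 Introduction

Graph Transformers learn about graph structure through positional encodings (PEs). The expressive power of a PE is often analyzed for an exact and complete version of it, although an implementation exposes only a finite part. For walk encodings, including relative random walk probabilities (RRWP; Ma et al., 2023), the relevant resource is the horizon. A linear horizon suffices and can be necessary (Black et al., 2024; Flora et al., 2026).

MagResPE (Anonymous, 2026) has no horizon. It subtracts a forest reference from a ridge-regularized magnitude weighting and evaluates the result on a bank of scales. Its authors prove that the residual of a graph of girth $g$ begins at order $\lceil g/2\rceil$ in $q$, and use this to separate certain graphs at all sufficiently small scales. For the cycle pair $C_{2m}$, $2C_m$ and ridge below one, they bound the gap at each scale from below by a constant times $q^{\lceil m/2\rceil}$. They also check numerically that their eight-scale bank resolves a benchmark of subdivided graphs.

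These results suggest a general guarantee: linear order, linear precision and a few well-spread scales might expose every distinction that the encoding makes. We therefore ask: *how many orders, digits and scales does MagResPE need in the worst case?*

We find that each part of this guarantee fails, and we give the correct growth rates. Our examples contain four-vertex *sites*, each carrying a parity signal that the connecting vertices do not carry. Two sites exchange this signal only when routes of two different kinds compete to be shortest. This lets us prescribe which sites interact and at what order in $q$.

**Contributions.** Our results are the following.

- For every fixed ridge, the largest order at which two residual functions first differ is $\Theta(n^2)$. In particular, two connected graphs of bounded degree can have magnitude series that first differ at quadratic order (Theorem 1).
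- At a fixed rational scale and positive rational ridge, the smallest nonzero gap between channel values is $2^{-\Theta(n^2)}$ (Theorem 2).
- For a fixed positive rational ridge, whether a rational bank determines the all-scale encoding is governed, up to a constant factor, by its bit length alone. The threshold is $\Theta(n\log n)$ (Theorem 3).

## 2 Related Work

### 2.1 Finite interfaces and numerical precision

Flora et al. (2026) show that truncation separates PEs whose complete forms are equivalent. They also show that if one harmonic distance distinguishes a pair of graphs, then all but $O(n^5)$ values of its parameter do. Aamand et al. (2022) and Bravo et al. (2024) study how small the features of a message-passing network can be while it simulates the Weisfeiler–Leman (1-WL) test. We instead fix the encoding and ask what is needed to read it.

The closest results are those of Anonymous (2026) described above. That paper also exhibits graphs whose residuals coincide at every scale. Our examples are of a different kind, since the exact all-scale encoding does distinguish them.

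### 2.2 Magnitude and constructions with small matrices

Leinster (2019) introduced graph magnitude as a rational function and a power series. O'Hara (2024) shows that the magnitude function determines generic finite metric spaces, and Kodama & O'Hara (2024) study it on cycles and related spaces. We know of no earlier superlinear lower bound on the order needed to separate two magnitude series.

Several of our tools adapt known ideas. Four-vertex parity gadgets and twisted pairs come from Cai et al. (1992). The halving argument in Lemma 9 is the parity pairing used in exact circuit synthesis (Giles & Selinger, 2013). Saving a logarithm by sharing gadgets follows Lupanov (1958). Alon & Vũ (1997) construct binary matrices whose inverses have entries of size $n^{\Theta(n)}$, and Shah (2020) realizes prescribed determinants up to $\Omega(2^n/n)$. Here we must prescribe zeros within a graph distance kernel, for all positive ridges at once.

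## 3 Preliminaries and Motivation

### 3.1 The encoding

Graphs are finite and simple, with degrees $d_v$ and shortest-path distance $D$. For $q\in(0,1)$ and $\lambda>0$, put

$$Z(x,y)=q^{D(x,y)},\qquad b(v)=1-\frac{q}{1+q}\,d_v,\qquad r_{q,\lambda}=(Z^2+\lambda I)^{-1}Z(\mathbf 1-Zb),\tag{1}$$

where $q^\infty=0$. The *channel* at node $v$ is $p_v(q)=\phi(r_{q,\lambda}(v)/q^2)$, with $\phi(z)=\operatorname{sgn}(z)\log(1+|z|)$. The map $\phi$ is strictly increasing and 1-Lipschitz. The *signature* of $v$ on a bank $\mathcal Q$ is $(p_v(q))_{q\in\mathcal Q}$.

For $\lambda=0$, we read $r_{q,0}=Z^{-1}\mathbf 1-b$ as a rational function of $q$. The magnitude is $\#G=\mathbf 1^\top Z^{-1}\mathbf 1$.

### 3.2 Banks and their bit length

For a bank of distinct rational scales $q_j=a_j/c_j\in(0,1)$ in lowest terms, define

$$B(\mathcal Q)=\sum_j\log_2c_j .$$

The bank used by Anonymous (2026) has $B\approx42.5$.

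At a given ridge, call $\mathcal Q$ *$n$-complete* if any two graphs on at most $n$ vertices with equal signature multisets on $\mathcal Q$ have equal channel multisets at every $q\in(0,1)$. Completeness thus means that the bank loses nothing relative to MagResPE itself. It does not mean that the bank decides isomorphism.

## 4 Parity Carriers

### 4.1 Sites and their coupling

Let $\Gamma=\{\pm1\}^2$ and $\chi(\alpha,\beta)=\alpha\beta$. A *carrier* is a connected graph $X$ on which $\Gamma$ acts by automorphisms, subject to two conditions.

1. The vertex set consists of *sites* $\{s\}\times\Gamma$, on which $\Gamma$ acts by multiplication, and *connectors*, each fixed by $(1,-1)$ or by $(-1,1)$.
2. Distinct vertices of one site are at distance two.

The *coupling matrix* $N$ is indexed by sites. It is symmetric, has zero diagonal, and satisfies

$$N_{st}=\sum_{g\in\Gamma}\chi(g)\,q^{D((s,(1,1)),\,(t,g))}\qquad(s\ne t).\tag{2}$$

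This entry vanishes whenever the distance depends on at most one coordinate of $g$.

### 4.2 Marks

A site $t$ is *terminal* if all its neighbors are connectors. To *mark* $t$ with a sign $\sigma$, replace each of the two vertices $(t,g)$ with $\chi(g)=\sigma$ by three copies having the same neighbors. In a *plain* mark the copies are nonadjacent. In a *triangular* mark each triple forms a triangle.

Given two terminal sites $t,t'$, the *associated pair* $G,H$ is obtained by plain marks with signs $(+,+)$ and $(+,-)$, respectively. The residual can detect the relative sign only by propagating a signal from $t$ to $t'$ through $N$.

### 4.3 A long carrier

Fix $k\ge2$ and arrange positions $0,1,\dots,2k$ around a cycle. The carrier $X_k$ has a site at each nonzero position. Its connectors form six paths, each with one vertex at every listed position:

- two lanes $L_\alpha$, $\alpha=\pm1$, along $1,2,\dots,2k$;
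- two lanes $L'_\beta$, $\beta=\pm1$, along $k+1,\dots,2k,0,1,\dots,k$;
- two spines, along $1,\dots,k$ and along $k+1,\dots,2k$.

Join $(s,(\alpha,\beta))$ to the vertices at position $s$ of $L_\alpha$, of $L'_\beta$, and of the spine. The group permutes the lanes according to their signs and fixes the spines. There are $18k+2$ vertices.

Lemma 8 shows that only antipodal sites are coupled. The parity signal must therefore cross the cycle $2k-1$ times to travel between the ends of the coupling graph.

### 4.4 A dense carrier

Divide a set of sites into two nonempty sides. Add two adjacent apexes, each joined to all site vertices on its own side. A pair of sites $s,t$ on opposite sides may receive at most one of the following connections.

- A *matching of sign $\sigma$* joins $(s,(\alpha,\beta))$ to $(t,(\sigma\alpha,\beta))$.
- A *bundle* has four new connectors, one for each value of $\alpha$ and one for each value of $\beta$. Each is joined to the vertices of $s$ and $t$ having that value.

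The group permutes the bundle connectors according to their signs and fixes the apexes. Lemma 11 shows that the two couplings have ratio $\pm q/(1+q)$, so their contributions can be made to cancel at chosen scales.

## 5 What Does It Cost to Read MagResPE Exactly?

### 5.1 Quadratic separation order

**Theorem 1.** *Fix $\lambda\ge0$.*

*(i) If two nodes, in graphs on at most $n$ vertices, have residuals whose expansions at $q=0$ agree through order $4n^2$, then their residual functions are equal. The same statement holds for the magnitudes of two such graphs.*

*(ii) For every $k\ge2$, there are connected graphs $G,H$ of maximum degree nine on $n=18k+10$ vertices, and a bijection $\pi$, such that as $q\to0$,*

$$r^G_{q,\lambda}(v)-r^H_{q,\lambda}(\pi v)=O\big(q^{k(k+3)}\big)\qquad\text{for every }v,\tag{3}$$

*whereas*

$$\mathbf 1^\top r^G_{q,\lambda}-\mathbf 1^\top r^H_{q,\lambda}=q^{(2k-1)(k+3)}\Big(16\operatorname{Re}\big[(1-\mathrm i\sqrt\lambda)^{1-2k}\big]+O(q)\Big).\tag{4}$$

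*The leading coefficient is nonzero for at least one of any two consecutive values of $k$.*

Since $k(k+3)\ge n^2/324$, the two residual multisets agree to quadratic order. When the coefficient in (4) is nonzero, they nevertheless differ at all sufficiently small scales. For $\lambda=0$, Eq. (4) gives

$$\#G-\#H=16\,q^{(2k-1)(k+3)}+\text{higher-order terms},$$

and this exponent is at least $n^2/162$. Part (i) is proved in Appendix A.1 and part (ii) in Appendix A.3.

### 5.2 Quadratic precision at a fixed scale

**Theorem 2.** *Fix $q\in(0,1)$ and $\lambda>0$.*

*(i) If $q$ and $\lambda$ are rational, any two unequal channel values at scale $q$, from graphs on at most $n$ vertices, differ by at least $2^{-Cn^2}$, where $C=C(q,\lambda)$.*

*(ii) For every sufficiently large $k$, some connected graph of maximum degree nine on $n=18k+6$ vertices has nodes $x,y$ with*

$$0<|p_x(q)-p_y(q)|\le q^{n^2/200}.$$

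**Comparison with RRWP.** On graphs of maximum degree nine, every $l$-step walk probability is a multiple of $2520^{-l}$. By the Cayley–Hamilton theorem, two unequal walk profiles from graphs on at most $n$ vertices differ at some $l<2n$. Hence RRWP needs only $O(n)$ bits per coordinate on this class, while a MagResPE coordinate needs $\Theta(n^2)$. Theorem 2 is proved in Appendices A.1 and A.3.

### 5.3 A threshold for every rational bank

**Theorem 3.** *Fix $\lambda>0$, and let $\mathcal Q$ be a rational bank of bit length $B$.*

*(i) If $\lambda$ is rational and $B>8n\log_2n+C_\lambda n$, then $\mathcal Q$ is $n$-complete. Here $C_\lambda$ depends only on $\lambda$.*

*(ii) If $B\ge4$, there are connected graphs $G,H$ of diameter at most four on $O(B/\log B)$ vertices with the following properties. For every positive ridge, they have equal signature multisets on $\mathcal Q$, and 1-WL initialized with these signatures does not distinguish them. At ridge $\lambda$, their channel multisets differ for all but finitely many $q\in(0,1)$. The implied constant is absolute.*

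*Consequently, there is an absolute $c>0$ such that, for large $n$, no rational bank with $B\le cn\log n$ is $n$-complete.*

**Interpretation.** Both parts apply to every rational bank. A single scale with a very large denominator and many scales with small denominators reach completeness at the same bit length, up to a constant factor. No fixed rational bank is complete for all graph sizes. Part (i) is proved in Appendix A.1 and part (ii) in Appendix A.5.

## 6 Conclusion

We determined three worst-case resources of MagResPE up to constant factors. Its separation order is $\Theta(n^2)$. For rational parameters and positive ridge, its required precision is $\Theta(n^2)$ bits, and a complete bank requires $\Theta(n\log n)$ bits. The linear-order behavior of the known girth and cycle examples therefore does not extend to general graphs. For the bank threshold, our construction uses large degrees, and the bounded-degree case remains open.

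## References

Anders Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. In *Advances in Neural Information Processing Systems*, 2022.

Noga Alon and Văn H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.

Anonymous. MagResPE: Forest-normalized magnitude residual positional encoding for graph transformers. Submitted to ICLR 2027, 2026.

Mitchell Black, Zhengchao Wan, Gal Mishne, Amir Nayyeri, and Yusu Wang. Comparing graph transformers via positional encodings. In *International Conference on Machine Learning*, 2024.

César Bravo, Alexander Kozachinskiy, and Cristóbal Rojas. On dimensionality of feature vectors in MPNNs. In *International Conference on Machine Learning*, 2024.

Jin-Yi Cai, Martin Fürer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

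James Flora, Mitchell Black, Weng-Keen Wong, and Amir Nayyeri. Understanding truncated positional encodings for graph neural networks. In *International Conference on Machine Learning*, 2026.

Brett Giles and Peter Selinger. Exact synthesis of multiqubit Clifford+T circuits. *Physical Review A*, 87:032332, 2013.

Hiroki Kodama and Jun O'Hara. Distinguishing regular polygons, cycle graphs, and circular metric spaces by the distance multiset and magnitude. arXiv:2408.06091, 2024.

Tom Leinster. The magnitude of a graph. *Mathematical Proceedings of the Cambridge Philosophical Society*, 166:247–264, 2019.

Oleg B. Lupanov. A method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1:120–140, 1958.

Liheng Ma et al. Graph inductive biases in transformers without message passing. In *International Conference on Machine Learning*, 2023.

Jun O'Hara. Magnitude function determines generic finite metric spaces. arXiv:2401.00786, 2024.

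Raymond Paley. On orthogonal matrices. *Journal of Mathematics and Physics*, 12:311–320, 1933.

Lev Schnirelmann. Über additive Eigenschaften von Zahlen. *Mathematische Annalen*, 107:649–690, 1933.

Rikhav Shah. Determinants of binary matrices achieve every integral value up to $\Omega(2^n/n)$. arXiv:2006.04701, 2020.

## A Proofs

Write $\eta=\sqrt\lambda$, $\zeta=1-q^2-\mathrm i\eta$ and $\zeta_0=1-\mathrm i\eta$. Coordinate vectors are denoted by $\mathbf e_s$. For any graph, define

$$\omega=(Z-\mathrm i\eta I)^{-1}(\mathbf 1-\mathrm i\eta b).$$

Then $\omega-b=(Z-\mathrm i\eta I)^{-1}(\mathbf 1-Zb)$. Taking real parts gives

$$r_{q,\lambda}=\operatorname{Re}\omega-b.\tag{5}$$

For $\eta>0$, the inverse exists at every scale and has operator norm at most $1/\eta$. For every $\eta\ge0$, it is analytic near $q=0$, where $Z=I$. Our identities hold in both regimes. Expansions in $q$ are taken with the graph and ridge fixed.

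### A.1 Degree and height bounds

For a polynomial, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 4.** *Let $x\in V(G)$ and $y\in V(H)$, where both graphs have at most $n\ge2$ vertices. Then*

$$r^G_{q,\lambda}(x)-r^H_{q,\lambda}(y)=F(q)/F_0(q)$$

*for polynomials with $\deg F\le4n^2$ and $F_0(0)\ne0$. If $\lambda>0$, then $F_0$ has no zero in $(0,1)$. If $\lambda$ is rational, both polynomials can be chosen with integer coefficients and norm at most $2^{8n\log_2n+C_\lambda n}$.*

*Proof.* Write $\lambda=\lambda_1/\lambda_2$, using nonnegative integers if $\lambda$ is rational and $\lambda_2=1$ otherwise. Eq. (1) becomes

$$M\,(1+q)r=\lambda_2Z\big((1+q)\mathbf 1-Z(1+q)b\big),\qquad M=\lambda_2Z^2+\lambda_1I.$$

The entries of $Z$ are zero or monomials of degree less than $n$, and $(1+q)b(v)=1-(d_v-1)q$ has norm at most $n$. Thus all entries of $M$ and of the right side have degree at most $2n$ and norm at most $h=2(\lambda_1+\lambda_2)n^3$.

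By Cramer's rule, $(1+q)r(x)=P_x/\det M$, where both polynomials have degree at most $2n^2$ and norm at most $(nh)^n$. Take

$$F=P_x\det M_H-P_y\det M_G,\qquad F_0=(1+q)\det M_G\det M_H.$$

Both norms are at most $2(nh)^{2n}$. Finally, $M$ is positive definite at $q=0$, and at every scale if $\lambda>0$. □

*Proof of Theorem 1(i).* If $F/F_0=O(q^{4n^2+1})$, the degree bound forces $F=0$. For magnitude, apply the same argument to $\mathbf 1^\top\operatorname{adj}(Z)\mathbf 1/\det Z$, whose numerator and denominator have degree at most $n^2$. □

*Proof of Theorem 2(i).* If $q=a/c$ and $F(q)\ne0$, then $|F(q)|\ge c^{-4n^2}$. Also $|F_0(q)|\le\|F_0\|_1$. Unequal residuals therefore differ by at least $2^{-O(n^2)}$.

The bound $\|r\|_2\le\|\mathbf 1-Zb\|_2/\eta$ shows that residuals are polynomially bounded in $n$. Since $\phi'(z)=1/(1+|z|)$, passing to channels loses at most a polynomial factor. □

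*Proof of Theorem 3(i).* Suppose $x$ and $y$ have equal signatures. Then $F$ vanishes on $\mathcal Q$. By Gauss's lemma, $\prod_j(c_jq-a_j)$ divides $F$ in $\mathbb Z[q]$. If $F\neq0$, its leading coefficient has absolute value at least $\prod_jc_j=2^B$, contradicting Lemma 4. Hence a bijection that preserves signatures preserves the entire residual functions. □

### A.2 Residuals of marked carriers

Let $X$ be a carrier. Let $\mathbf 1_s$ be the indicator of site $s$, and let $\chi_s$ equal $\chi$ on that site and zero elsewhere. Write $\mathcal U_0$ for the space of $\Gamma$-invariant functions and $\mathcal U_\chi$ for the span of the $\chi_s$.

Every connector is fixed by an element with $\chi=-1$. Consequently, $\mathcal U_\chi$ consists exactly of the functions satisfying $f(gx)=\chi(g)f(x)$. Likewise, the functions invariant under $(-1,-1)$ form the orthogonal sum $\mathcal U_0\oplus\mathcal U_\chi$.

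The kernel $Z_X$ commutes with $\Gamma$, so it preserves both spaces. By Eq. (2) and the second carrier condition,

$$(Z_X-\mathrm i\eta I)\chi_t=\zeta\chi_t+\sum_sN_{st}\chi_s.$$

Thus $R=(Z_X-\mathrm i\eta I)^{-1}$ acts on $\mathcal U_\chi$ by the matrix

$$Y=(\zeta I+N)^{-1}=\sum_{l\ge0}(-1)^l\zeta^{-l-1}N^l,\tag{6}$$

where the series is valid when $\|N\|<|\zeta|$.

Now mark some terminal sites. Put $\kappa_t=0$ for a plain mark and $\kappa_t=2$ for a triangular mark. The indicator of the two vertices that are tripled is $\psi_t=\frac12(\mathbf 1_t+\sigma_t\chi_t)$.

By uniqueness, $\omega$ is constant on each set of copies and invariant under $(-1,-1)$. Let $W\in\mathcal U_0\oplus\mathcal U_\chi$ assign to each vertex of $X$ the sum of $\omega$ over its copies. Write $W_t$ for its value on the two tripled vertices of $t$, and $\sum_su_s\chi_s$ for its component in $\mathcal U_\chi$.

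**Lemma 5.** *There is $f_0\in\mathcal U_0$, depending on which sites are marked but not on the signs or types of the marks, such that*

$$(Z_X-\mathrm i\eta I)W=f_0+\sum_{t\text{ marked}}\gamma_t\psi_t,\qquad \gamma_t=\frac{\mathrm i\eta q\,\kappa_t}{1+q}+\frac{2\zeta-\kappa_t(q-q^2)}{3}\,W_t.\tag{7}$$

*In particular,*

$$u=\tfrac12\sum_{t\text{ marked}}\sigma_t\gamma_t\,Y\mathbf e_t.\tag{8}$$

*Proof.* Each connector has equally many neighbors of either parity in a site. Its degree after marking is therefore independent of the signs and is $\Gamma$-invariant. A site vertex keeps its degree, except that a copy gains $\kappa_t$. Hence, as a function on $X$,

$$\mathbf 1-\mathrm i\eta b=f_0+\sum_t\frac{\mathrm i\eta q\,\kappa_t}{1+q}\,\psi_t$$

with $f_0$ as stated.

Marking preserves distances between vertices with different originals. In the equation for a copy, the contribution of its own triple is

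$$\frac{1+\kappa_tq+(2-\kappa_t)q^2-\mathrm i\eta}{3}\,W_t=(1-\mathrm i\eta)W_t-\frac{2\zeta-\kappa_t(q-q^2)}3\,W_t.$$

Thus the equations for $\omega$ are, vertex by vertex, Eq. (7). Projecting onto $\mathcal U_\chi$ gives Eq. (8). □

**Lemma 6.** *For the pair $G,H$ associated with $t,t'$,*

$$\mathbf 1^\top r^G-\mathbf 1^\top r^H=\operatorname{Re}\big[16\,\zeta_0\,Y_{tt'}\,(1+O(q))\big].$$

*Proof.* Let $\Psi$ have columns $\psi_t,\psi_{t'}$. For plain marks, Eq. (7) reads

$$W=Rf_0+R\Psi\gamma,\qquad \gamma=\frac\zeta3\Psi^\top W.$$

Set $\Phi=\frac3\zeta I-\Psi^\top R\Psi$, $z=\Psi^\top R\mathbf 1$ and $z'=\Psi^\top Rf_0$. At $q=0$ we have $R=I/\zeta_0$ and $f_0=\zeta_0\mathbf 1$, so

$$\Phi=I/\zeta_0,\qquad z=(2/\zeta_0)(1,1)^\top,\qquad z'=2(1,1)^\top.$$

In particular, $\Phi$ is invertible near zero. Since $R$ is symmetric,

$$\mathbf 1^\top W=\mathbf 1^\top Rf_0+z^\top\Phi^{-1}z'.$$

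The vectors $R\mathbf 1$ and $Rf_0$ lie in $\mathcal U_0$, so $z$ and $z'$ do not depend on the signs. Neither does the diagonal of $\Phi$. Its off-diagonal entry is

$$-\tfrac14\mathbf 1_t^\top R\mathbf 1_{t'}-\sigma_t\sigma_{t'}Y_{tt'}.$$

Therefore

$$\mathbf 1^\top W^G-\mathbf 1^\top W^H=z^\top\Phi_G^{-1}(\Phi_H-\Phi_G)\Phi_H^{-1}z'=2Y_{tt'}\;z^\top\Phi_G^{-1}\begin{pmatrix}0&1\\1&0\end{pmatrix}\Phi_H^{-1}z'.$$

The last factor is $8\zeta_0+O(q)$. The two graphs have the same degree sequence, so Eq. (5) completes the proof. □

**Lemma 7.** *Suppose the sites split into two arms, containing $t$ and $t'$ respectively, with $N_{ss'}$ the only nonzero coupling between them. Assume that $s$ lies in the first arm and that $s,s'$ are unmarked. For the associated pair, let $\pi:V(G)\to V(H)$ multiply the labels in the second arm by $(-1,1)$ and fix all other vertices. Then $\pi$ preserves degrees, and*

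$$\omega^G\circ\pi^{-1}-\omega^H=2N_{ss'}\,(Z_H-\mathrm i\eta I)^{-1}\big(u_s\chi_{s'}-u_{s'}\chi_s\big),\tag{9}$$

*where $u$ is computed in $G$.*

*Proof.* The map $\pi$ takes triples to triples, and it preserves degrees by the proof of Lemma 5. It induces an operator $\Pi$ that fixes $\mathcal U_0$, fixes the parity vectors of the first arm, and negates those of the second.

This operator fixes $f_0$ and carries the vectors $\psi_t,\psi_{t'}$ of $G$ to those of $H$. It leaves the values on tripled vertices unchanged. Hence $\Pi W^G$ satisfies Eq. (7) for $H$, up to the error

$$(Z_X\Pi-\Pi Z_X)W^G=2N_{ss'}(u_s\chi_{s'}-u_{s'}\chi_s).$$

Since Eq. (7) is the original system written vertex by vertex, $\omega^G\circ\pi^{-1}$ satisfies the system for $\omega^H$ with the same error. Applying $(Z_H-\mathrm i\eta I)^{-1}$ gives Eq. (9). □

### A.3 Quadratic order and precision

**Lemma 8.** *The coupling matrix of $X_k$ is $\tau_k=-q^{k+3}(1-q)$ times the adjacency matrix of the path*

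$$k+1,\ 1,\ k+2,\ 2,\ \dots,\ 2k,\ k.$$

*Proof.* Consider vertices at sites $s<t$ with labels $(\alpha,\beta)$ and $(\alpha',\beta')$. Put $\ell=t-s$ and $\ell'=2k+1-\ell$. Call an edge *vertical* if it meets a site. Every other edge moves one step around the cycle of positions.

A path between the two vertices has an even number, at least two, of vertical edges. It has at least $\min(\ell,\ell')$ other edges. If the sites lie in the same half, the spine attains this lower bound for all labels. Hence $N_{st}=0$.

Suppose $s\le k<t$. A path with exactly two vertical edges stays in one lane. It has length $2+\ell$ and requires $\alpha=\alpha'$, or it has length $2+\ell'$ and requires $\beta=\beta'$. Every other path has length at least $4+\min(\ell,\ell')$. This length is attained by first changing the label through the spine. Consequently,

$$D=2+\min\big\{\ell+2\,[\alpha\ne\alpha'],\ \ell'+2\,[\beta\ne\beta']\big\}.$$

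The difference $\ell-\ell'$ is odd. If its absolute value is at least three, $D$ depends on only one coordinate, and $N_{st}=0$. Otherwise $\{\ell,\ell'\}=\{k,k+1\}$, and

$$N_{st}=q^{k+2}-q^{k+2}-q^{k+3}+q^{k+4}=\tau_k.$$

The pairs with $s\le k<t$ and $t-s\in\{k,k+1\}$ form the displayed path. □

Write this path as $s_1,\dots,s_{2k}$. All sites of $X_k$ are terminal, and a mark adds four vertices. The sites $s_1$ and $s_{2k}$ lie at ends of spines. Marking one of them raises the degree of its spine vertex to nine, and every vertex has degree at most nine afterward.

*Proof of Theorem 1(ii).* Take the pair associated with $t=s_1$ and $t'=s_{2k}$. By Eq. (6),

$$Y_{s_js_l}=O\big(q^{|j-l|(k+3)}\big),\qquad Y_{tt'}=\zeta_0^{-2k}q^{(2k-1)(k+3)}(1+O(q)).$$

Lemma 6 now gives Eq. (4).

The coefficients $\gamma_t,\gamma_{t'}$ are bounded near zero. Eq. (8) therefore shows that $u_{s_k}$ and $u_{s_{k+1}}$ are $O(q^{(k-1)(k+3)})$. Applying Lemma 7 to the coupling between these two sites gives Eq. (3).

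Finally, put $\theta=\arctan\eta\in[0,\pi/2)$. The leading coefficient in Eq. (4) is a positive multiple of $\cos((2k-1)\theta)$. If it vanished at both $k$ and $k+1$, then $2\theta\in\pi\mathbb Z$. This forces $\theta=0$, where the cosine equals one. □

*Proof of Theorem 2(ii).* Mark only $t=s_1$, with positive sign. We first show that $\gamma_t\ne0$ for at least one type of mark.

Suppose $\gamma_t=0$ for both types. Then Eq. (7) gives $W=Rf_0$ in both cases. The plain mark gives $W_t=0$, because $\zeta\ne0$. The triangular mark then gives $\gamma_t=2\mathrm i\eta q/(1+q)\ne0$, a contradiction.

Choose a type with $\gamma_t\ne0$, and abbreviate $u_j=u_{s_j}$. By Eq. (8), $u\ne0$ and

$$\zeta u_j+\tau_k(u_{j-1}+u_{j+1})=0\qquad(2\le j\le2k),\qquad u_{2k+1}=0.$$

Since $\tau_k\ne0$, this recurrence forces $u_{2k}\ne0$. The ratio $u_{2k-1}/u_{2k}=-\zeta/\tau_k$ is not real. Hence $\operatorname{Re}u_j\ne0$ for some $j\in\{2k-1,2k\}$.

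Let $x,y$ be vertices of opposite parity in $s_j$. They have equal degree, so Eq. (5) gives

$$|r(x)-r(y)|=2|\operatorname{Re}u_j|>0.$$

It remains to bound this gap. The degrees are bounded, so $\|\omega\|_2=O(\sqrt n)$ and $|\gamma_t|=O(\sqrt n)$, with constants depending on $q$ and $\lambda$. Moreover, $|\zeta|\ge1-q$, which gives $\|N\|/|\zeta|\le2q^{k+3}$. For large $k$, Eqs. (6) and (8) yield

$$|u_j|\le O(\sqrt n)\,(2q^{k+3})^{2k-2}=q^{2k^2+O(k)}.$$

The map from residuals to channels is injective and $q^{-2}$-Lipschitz. Since $n^2/200=1.62k^2+O(k)$, the result follows. □

### A.4 Two integer factorizations

**Lemma 9.** *If $x\in\mathbb Z^6$ and $\|x\|_2^2=2^k$ with $k\ge1$, then $x=U_k\cdots U_1\mathbf e_1$ for integer $6\times6$ matrices with $U_l^\top U_l=2I$.*

*Proof.* The number of odd coordinates of $x$ is even. We can therefore group the six coordinates into three pairs of equal parity. Let $U$ act on each pair by

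$$\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

Then $U^\top U=U^2=2I$. The vector $x'=Ux/2$ is integral, has squared norm $2^{k-1}$, and satisfies $x=Ux'$. Repeating this step ends at a signed coordinate vector. Absorb a signed permutation into $U_1$. □

The next lemma replaces large integer weights by entries in $\{0,\pm1\}$ at constant amortized cost. We use Schnirelmann's theorem: there is an absolute constant $C$ such that every integer greater than one is a sum of at most $C$ primes (Schnirelmann, 1933).

**Lemma 10.** *Let $M$ be a symmetric integer $\nu\times\nu$ matrix with at most 13 nonzero entries per row. Suppose $\sum_{y\ne x}|M_{xy}|\le M_{xx}\le h$ for every $x$. Then $M=S^\top S$ for a matrix $S$ with entries in $\{0,\pm1\}$ and $O(\nu+h^2)$ rows.*

*Proof.* Diagonal dominance expresses $M$ as a sum of terms $w\,vv^\top$, where $v$ is $\mathbf e_x\pm\mathbf e_y$ or $\mathbf e_x$, and $w$ is an integer between $1$ and $h$. Each index occurs in $O(1)$ terms. By Schnirelmann's theorem, we may assume that every weight is one or a prime, still with $O(1)$ terms per index.

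For each such weight $w$, there is a square matrix $T_w$ over $\{0,\pm1\}$, of order at most $w+1$, with $T_w^\top T_w=wI$. For $w=1$, take the matrix $(1)$. For $w=2$, take the $2\times2$ matrix in Lemma 9. For an odd prime, use the construction of Paley (1933):

$$T_w=\begin{pmatrix}0&\mathbf 1^\top\\ \mathbf 1&Q\end{pmatrix},\qquad Q_{xy}=\left(\frac{x-y}{w}\right).$$

The Legendre-symbol matrix $Q$ has zero row and column sums and satisfies $Q^\top Q=wI-\mathbf 1\mathbf 1^\top$.

By greedy coloring, divide the terms of weight $w$ into $O(1)$ classes, each consisting of vectors with disjoint supports. Divide each class into batches whose size is the order of $T_w$, padding the last batch with zero vectors.

Let $A$ have the vectors of one batch as its rows. Their supports are disjoint, so $T_wA$ has entries in $\{0,\pm1\}$. Its Gram matrix is $w\sum vv^\top$, summed over the batch. Stack all the matrices $T_wA$ to obtain $S$. There are $O(\nu)$ terms, and padding adds $O(\sum_{w\le h}(w+1))=O(h^2)$ rows. □

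### A.5 Collisions on a prescribed bank

Put $\tau=q-q^3$ and $\xi=q/(1+q)$.

**Lemma 11.** *In a dense carrier, a matching of sign $\sigma$ has coupling $\sigma\tau$, and a bundle has coupling $-\tau\xi$. All other couplings vanish. The diameter is at most four, also after marking.*

*Proof.* Distinct site vertices on the same side are at distance two. Site vertices on opposite sides are at distance one if matched, at distance two if they share a bundle connector, and otherwise at distance three through the apexes.

A matching therefore has coupling $\sigma(q-q^3)$. A bundle has coupling $q^2-q^2-q^2+q^3=-\tau\xi$. In all other cases the distance is independent of the labels.

Every bundle connector has neighbors on both sides, so every vertex is within distance two of each apex. This gives the diameter bound. □

*Proof of Theorem 3(ii).* Write $\mathcal Q=\{q_1,\dots,q_K\}$ with $q_j=a_j/c_j$. We construct two arms, each of which blocks the parity signal at every scale of the bank.

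**Encoding the scales.** Let $k_j$ be the least integer with $2^{k_j}\ge5c_j^2$. Then $k_j\le6\log_2c_j$. By Lagrange's four-square theorem, there is a vector

$$x_j=(a_j+c_j,\ a_j,\ *,*,*,*)\in\mathbb Z^6,\qquad \|x_j\|_2^2=2^{k_j}.$$

Apply Lemma 9 and group consecutive factors into blocks of at most $m=\lfloor\frac12\log_2B\rfloor$. This gives

$$x_j=U_{j,n_j}\cdots U_{j,1}\mathbf e_1,\qquad n_j=\lceil k_j/m\rceil.$$

Each $U_{j,l}$ is an integer matrix with entries at most $B^{1/4}$ in absolute value, and $U_{j,l}^\top U_{j,l}$ is a scalar matrix.

Form an index set $\mathcal I$ consisting of ports $o_0,\dots,o_K$ and layers $(j,0),\dots,(j,n_j)$ between $o_{j-1}$ and $o_j$. Each layer has six indices. Define a symmetric matrix $M(\xi)$ on $\mathcal I$ by the following connections, with all other entries zero:

- weight $1$ from $o_{j-1}$ to the first index of layer $(j,0)$;
- the block $U_{j,l}$ from layer $(j,l-1)$ to layer $(j,l)$;
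- weights $-\xi$ and $1$ from the first and second indices of layer $(j,n_j)$ to $o_j$.

The transmission from $o_{j-1}$ to $o_j$ is

$$-\xi(a_j+c_j)+a_j=\frac{a_j-c_jq}{1+q}.\tag{10}$$

At most $\sqrt B$ scales have denominator at most $B^{1/4}$. At most $4B/\log_2B$ have a larger denominator. Hence $K=O(B/\log B)$ and

$$|\mathcal I|=O(K+B/m)=O(B/\log B).$$

**Realizing the weights.** Let $y_j$ be the first index of layer $(j,n_j)$, and put $\Lambda=\lceil12B^{1/4}\rceil+1$. Lemma 10 applies to

$$M(0)+\Lambda I-\sum_j\mathbf e_{y_j}\mathbf e_{y_j}^\top.$$

Append to the resulting matrix the $K$ rows $(\mathbf e_{y_j}-\xi\mathbf e_{o_j})^\top$. We obtain a matrix $S$ with $O(B/\log B)$ rows such that

$$S^\top S=M(\xi)+\Lambda I+\xi^2\sum_{j=1}^K\mathbf e_{o_j}\mathbf e_{o_j}^\top.\tag{11}$$

The first arm has the indices in $\mathcal I$ as sites on one side. On the other side, it has a site for each row of $S$ and one further site $t$. Realize the entries $\pm1$ of $S$ by matchings and its entries $-\xi$ by bundles. By Lemma 11, the corresponding block of $N$ is $\tau S$. Join $t$ to $o_0$ by a bundle.

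The second arm is a primed copy with the sides exchanged. Join $o_K$ to $o'_K$ by a bundle. The sites $t,t'$ are terminal. Let $G,H$ be the associated pair. There are $O(B/\log B)$ sites and bundles, so these graphs have $O(B/\log B)$ vertices.

**Equality on the bank.** Fix $q=q_j$ and any positive ridge. Let $\mathcal V\subseteq\mathbb C^{\mathcal I}$ be spanned by the coordinate vectors of all indices up to and including $o_{j-1}$, together with the vectors

$$z_l=U_{j,l}\cdots U_{j,1}\mathbf e_1\quad\text{placed in layer }(j,l),\qquad0\le l\le n_j.$$

The matrix $M(\xi)$ preserves $\mathcal V$. Indeed, a forward step sends $z_l$ to $z_{l+1}$. A backward step sends it to a multiple of $z_{l-1}$, because $U_{j,l}^\top U_{j,l}$ is scalar, or to $\mathbf e_{o_{j-1}}$ when $l=0$. The forward step from $z_{n_j}$ vanishes by Eq. (10). The earlier coordinate vectors clearly map into $\mathcal V$.

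By Eq. (11), $S^\top S$ also preserves $\mathcal V$. Every vector of $\mathcal V$ vanishes at $o_K$. It follows that $N$ preserves

$$\mathbb C\mathbf e_t\oplus\mathcal V\oplus S\mathcal V,$$

where the last summand is supported on the row sites of the first arm. Since $\zeta I+N$ is invertible, $Y\mathbf e_t$ belongs to this space. It therefore vanishes at both $o_K$ and $o'_K$. By symmetry, so does $Y\mathbf e_{t'}$.

Eq. (8) now gives $u_{o_K}=u_{o'_K}=0$. Lemma 7 yields $r^G(v)=r^H(\pi v)$ for every vertex $v$. The bijection $\pi$ depends on neither the scale nor the ridge, so it preserves the complete signatures.

**Equality under 1-WL.** Partition each graph into the orbits of the automorphism group generated by $(-1,-1)$ and by permutations of copies. These partitions are equitable, and signatures are constant on their cells. The map $\pi$ sends cells to cells of equal size.

It also preserves neighbor counts between cells. Every matching lies within one arm, so its two ends are relabeled together. Connections between a site and a connector cell treat the two parities identically, apart from the multiplicities that $\pi$ preserves. Color refinement therefore assigns equal colors to corresponding cells in every round.

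**Separation at other scales.** Let $J=\sum_j(n_j+2)$ be the number of forward steps from $o_0$ to $o_K$. Put

$$M'=S^\top S+\xi^2\mathbf e_{o_0}\mathbf e_{o_0}^\top.$$

By Eq. (11), $M'$ differs from $M(\xi)$ only on the diagonal. Thus $(M'^{\,l})_{o_0o_K}=0$ for $l<J$, and Eq. (10) gives

$$(M'^{\,J})_{o_0o_K}=\prod_j\frac{a_j-c_jq}{1+q}=\rho+O(q),\qquad\rho=\prod_ja_j>0.$$

Let $N_1$ be the restriction of $N$ to the first arm, and let $Y^{(1)}=(\zeta I+N_1)^{-1}$. Even powers of $N_1$ have zero $(t,o_K)$ entry, and

$$(N_1^{2l+1})_{to_K}=-\tau\xi\,\tau^{2l}\,(M'^{\,l})_{o_0o_K}.$$

Expanding as in Eq. (6) gives

$$Y^{(1)}_{to_K}=\rho\,\zeta_0^{-2J-2}q^{2J+2}(1+O(q)).$$

The arms are identical and are joined by the single coupling $-\tau\xi$. Two applications of the resolvent identity give

$$Y_{tt'}=\tau\xi\,Y^{(1)}_{to_K}Y_{o'_Kt'},\qquad Y_{o'_Kt'}=\big(1+\tau\xi\,Y_{o'_Ko_K}\big)Y^{(1)}_{to_K}.$$

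Hence $Y_{tt'}=\rho^2\zeta_0^{-4J-4}q^{4J+6}(1+O(q))$. By Lemma 6,

$$\mathbf 1^\top r^G-\mathbf 1^\top r^H=q^{4J+6}\Big(16\rho^2\operatorname{Re}\big[\zeta_0^{-4J-3}\big]+O(q)\Big).\tag{12}$$

If this coefficient vanishes at the given ridge, insert one extra factor $U=I$ into the construction. This raises $J$ by one and affects none of the preceding arguments. The coefficient cannot vanish for both values of $J$. Otherwise $\theta=\arctan\eta$ would satisfy $4\theta\in\pi\mathbb Z$, so $\theta=\pi/4$. But the cosine of an odd multiple of $\pi/4$ is nonzero.

The left side of Eq. (12) is therefore a nonzero rational function of $q$. Outside its finitely many zeros, the residual multisets differ, and hence so do the channel multisets.

Finally, if $4\le B\le cn\log n$ and $c$ is a sufficiently small absolute constant, both graphs have at most $n$ vertices. A bank with $B<4$ can first be enlarged to one of bounded bit length at least four. This proves the last assertion of Theorem 3. □

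## B Limitations

The results are worst-case bounds with unoptimized constants. They make no claim about predictive performance on benchmark graphs. Theorem 2 concerns the gap between two input channel values and does not exclude a network from separating the nodes by other features.

Theorem 3 concerns rational scales. For a rational ridge, Lemma 4 shows that one transcendental scale is $n$-complete for every $n$, but such a scale presupposes exact real arithmetic. Our colliding graphs are not subdivisions of regular graphs, so we do not decide whether a fixed bank separates that particular family of Anonymous (2026).
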